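# Some Minimax Results Regarding Polygonal Distributions over Convex Bodies

Claude

*Autonomous unpublished manuscript*

### Abstract

A polygonal distribution is a mixture of triangular densities that share a base interval. Replacing the interval by a convex body $K\subset\mathbb R^d$ yields mixtures of pyramids that share the base $K$. We show that these mixtures are always identifiable, and that the eigenvalues of the mixing operator depend only on $d$. Nevertheless, the minimax Wasserstein rate for the mixing distribution depends on the shape of $K$. It is $n^{-1/(3d+2)}$ for simplices and ellipsoids, and $n^{-1/(5d-1)}$ for cross-polytopes. In the plane, it is $n^{-1/8}$ for triangles and smooth ovals, it is $n^{-1/9}$ for every other polygon, and it is never slower than $n^{-1/9}$. In every dimension $d\ge3$, there is a dense set of smooth, positively curved bodies over which no estimator attains any polynomial rate.

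## 1 Introduction

The triangular density is a standard model for a quantity with a known range and an unknown most likely value (cf. Kotz & van Dorp (2004, Ch. 1)). Its finite mixtures over a common interval are the polygonal distributions of Karlis & Xekalaki (2008). Nguyen & McLachlan (2017) studied the consistency of maximum likelihood (ML) estimation for the weights and modes of these mixtures, along with approximation, Hellinger convergence, and model selection. We ask what becomes of the estimation of the weights and modes when the known range is a convex body, and whether the shape of that body matters.

Optimal Wasserstein rates for mixing distributions are available in several other settings. These include smooth mixtures with a bounded number of components (Heinrich & Kahn, 2018), univariate deconvolution (Dedecker et al., 2015), and multivariate deconvolution with independent error coordinates (Rousseau & Scricciolo, 2024). The model below is neither smooth nor a convolution, and we know of no earlier study of its identifiability or its rates when $d\ge2$.

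Let $K\subset\mathbb R^d$ be compact and convex, with volume $|K|>0$. For $x,\theta\in K$, put

$$\tau(x;\theta)=\max\{r\in[0,1]:x\in r\theta+(1-r)K\},\qquad f(x;\theta)=\frac{d+1}{|K|}\,\tau(x;\theta),\tag{1}$$

and let both functions vanish for $x\notin K$. The graph of $f(\cdot\,;\theta)$ is a pyramid with base $K$ and apex above $\theta$. For a finite signed measure $G$ on $K$, write

$$TG(x)=\int f(x;\theta)\,\mathrm dG(\theta).\tag{2}$$

We identify integrable functions with measures. When $G$ is a probability measure, we call $TG$ a *pyramidal density*. If $K=[0,1]$ and $G$ has $g$ atoms, then $TG$ is exactly a $g$-component polygonal density.

Given an IID (independent and identically distributed) sample $X_1,\dots,X_n$ from $TG$, define the minimax risk

$$R_n(K)=\inf_{\tilde G_n}\sup_G E\,W(\tilde G_n,G),\qquad W(G,G')=\sup_{\mathrm{Lip}(\psi)\le1}\int\psi\,\mathrm d(G-G').$$

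Here $G$ and the estimator $\tilde G_n$ are probability measures on $K$. Since $\theta\mapsto f(\cdot\,;\theta)$ is continuous in $\mathcal L_1$, the risk of each estimator is continuous in $G$. Thus $R_n(K)$ is also the minimax risk over finite mixtures with an unrestricted number of components.

We first prove identifiability and compute the eigenvalues of $T$ (Theorem 1). We then construct a minimum distance estimator and matching lower bounds. These give the order of $R_n(K)$ for simplices, ellipsoids, and cross-polytopes (Theorem 2). They also give its order for all polygons and planar ovals, and identify the worst case in the plane (Theorem 3). The planar results rest on the fact that the marginals of a uniform distribution on a polygon are themselves polygonal. Lastly, we show that polynomial rates can fail altogether when $d\ge3$ (Theorem 4).

An *oval* is a convex body whose boundary is $C^\infty$ with positive Gaussian curvature. Constants $c,C>0$ may depend on $K$ and may change between lines. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$. An invertible affine map changes $R_n(K)$ by a bounded factor, so in Sections 3 and 4 we assume that $K$ lies in the closed unit ball.

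## 2 Identifiability of Pyramidal Distributions

Let $U$ be uniform on $K$, and let $B$ be independent of $U$, with density $(d+1)(1-r)^d$ on $[0,1]$. Put

$$X=B\theta+(1-B)U.\tag{3}$$

Given $B=r$, the vector $X$ is uniform on $r\theta+(1-r)K$, which has volume $(1-r)^d|K|$. These sets decrease in $r$. Integrating over $r$ therefore shows that $X$ has density $f(\cdot\,;\theta)$.

It follows that the adjoint of $T$ is $T^*p(\theta)=E\,p(B\theta+(1-B)U)$. If $p$ is a polynomial of degree $k$, then

$$T^*p=\lambda_kp+(\text{terms of degree less than }k),\qquad\lambda_k=E\,B^k=\binom{k+d+1}{k}^{-1}.\tag{4}$$

This yields our first result.

**Theorem 1.** *For every convex body $K\subset\mathbb R^d$, the function $TG$ determines $G$. The non-zero eigenvalues of $T$ on $\mathcal L_2(K)$ are the numbers $\lambda_k$, $k\ge0$, with algebraic multiplicities $\binom{k+d-1}{k}$.*

*Proof.* By (4), $T^*$ maps the polynomials onto themselves. Hence $TG$ determines every moment of $G$, and thus determines $G$.

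The kernel (1) is bounded, so $T^*$ is compact. Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$. The operator $T^*$ is block triangular with respect to $\Pi_k$, and (4) gives the eigenvalues of the first diagonal block. The norm of the second block, $(I-\Pi_k)T^*(I-\Pi_k)$, tends to zero, since $T^*$ is compact and the polynomials are dense. □

*Remark* 1. The $j$th largest eigenvalue has order $j^{-(d+1)/d}$, as for a convolution that smooths by $d+1$ derivatives. This suggests the rate $n^{-1/(3d+2)}$ for every $K$. We shall see that the suggestion is false.

## 3 Estimation via Cauchy–Stieltjes Transforms

For an integer $q\ge1$, a unit vector $\omega$, and $z=t+iy$ with $y>0$, define

$$F_qG(z,\omega)=\int\frac{\mathrm dG(x)}{(z-\omega\cdot x)^q}=\frac{(-i)^q}{(q-1)!}\int_0^\infty s^{q-1}e^{isz}\,\hat G(s\omega)\,\mathrm ds,\tag{5}$$

where $\hat G(\xi)=\int e^{-i\xi\cdot x}\mathrm dG(x)$. Let $\|\cdot\|_{(y)}$ be the $\mathcal L_2$-norm over $(t,\omega)\in\mathbb R\times\mathbb S^{d-1}$ at height $y$. Plancherel's theorem gives

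$$\|F_qG\|_{(y)}^2=\frac{2\pi}{[(q-1)!]^2}\int_{\mathbb R^d}|\xi|^{2q-1-d}e^{-2y|\xi|}|\hat G(\xi)|^2\,\mathrm d\xi.\tag{6}$$

In particular, $F_q$ is injective. The shape of $K$ enters through its Fantappiè transform

$$m(z,\omega)=E\,(z-\omega\cdot U)^{-(d+1)}.$$

The following lemma is an instance of a known product rule for beta-weighted averages; see Van Assche (1987), Soltani & Homei (2009), and the survey of Pitman (2018).

**Lemma 1.** *For every finite signed measure $G$ on $K$, we have $F_{d+2}(TG)=m\,F_1G$.*

*Proof.* For $a,b$ in the upper half-plane and $k\ge1$,

$$\int_0^1\frac{k(1-r)^{k-1}}{[ra+(1-r)b]^{k+1}}\,\mathrm dr=\left[-\frac1a\left(\frac{1-r}{ra+(1-r)b}\right)^k\right]_0^1=\frac1{ab^k}.\tag{7}$$

Apply this to (3), with $k=d+1$, $a=z-\omega\cdot\theta$, and $b=z-\omega\cdot U$. □

We require three explicit transforms:

$$m(z,\omega)=\begin{cases}\prod_v(z-\omega\cdot v)^{-1},&\text{for a simplex with vertices }v,\\[2pt] z^{d-1}\prod_{i=1}^d(z^2-\omega_i^2)^{-1},&\text{for the cross-polytope }\{\sum_i|x_i|\le1\},\\[2pt](z^2-1)^{-(d+1)/2},&\text{for the unit ball.}\end{cases}\tag{8}$$

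The first is well known (cf. Gravin et al. (2018, Cor. 3)), and follows from (7) by induction on $d$. The second is the average of the first over the $2^d$ orthants. For the third, $(\omega\cdot U)^2$ has the $\mathrm{Beta}(1/2,(d+1)/2)$ distribution. Expansion in powers of $1/z$ then gives $\sum_k((d+1)/2)_k\,z^{-d-1-2k}/k!$, where $(\cdot)_k$ is the rising factorial.

We also use a standard smoothing inequality.

**Lemma 2.** *If $G,G'$ are probability measures on $K$, $\Delta=G-G'$, and $0<h\le1$, then*

$$W(G,G')\le Ch+C\left(\int_{|\xi|\le1/h}(1+|\xi|)^{-2}|\hat\Delta(\xi)|^2\,\mathrm d\xi\right)^{1/2}.$$

*Proof.* After subtraction of a constant, a 1-Lipschitz function on $K$ extends to a $C$-Lipschitz function $\psi$ supported in the ball of radius 2. Thus $\int(1+|\xi|)^2|\hat\psi|^2\le C$. Take a Schwartz kernel with integral one whose Fourier transform is supported in the unit ball. Convolving $\psi$ with this kernel at bandwidth $h$ changes $\psi$ by at most $Ch$. Apply Fourier inversion and the Cauchy–Schwarz inequality to the convolved function. □

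Fix $L\ge2$, depending only on $d$, such that $|z^{d+1}m(z,\omega)-1|\le1/2$ whenever $|z|\ge L$. Put

$$I(y)=\int_{\mathbb S^{d-1}}\int_{-L}^L|m(t+iy,\omega)|^{-2}\,\mathrm dt\,\mathrm d\omega.$$

**Proposition 1.** *(i) If $m$ has no zeros with $y>0$, and $I(y)\le Cy^{-\gamma}$ on $(0,1]$ for some $\gamma\ge0$, then $R_n(K)\le Cn^{-1/(3d+2+\gamma)}$.*

*(ii) For every $K$ and $n\ge2$, we have $R_n(K)\le C/\log n$.*

*Proof.* By Lemma 1, wherever $m\ne0$, an unbiased estimator of $F_1G$ is

$$\Phi_n(z,\omega)=\frac1{n\,m(z,\omega)}\sum_{j=1}^n(z-\omega\cdot X_j)^{-(d+2)}.$$

The density of $\omega\cdot X_j$ is at most $C$ and is supported in $[-1,1]$. Hence the variance of $\Phi_n$ is at most $Cy^{-2d-3}/(n|m|^2)$. When $|z|\ge L$, it is also at most $C/(n|z|^2)$.

For (i), let $h=n^{-1/(3d+2+\gamma)}$ and define $\|\cdot\|_*^2=\int_{h/2}^1y^{2-d}\|\cdot\|_{(y)}^2\,\mathrm dy$. Then

$$E\|\Phi_n-F_1G\|_*^2\le\frac Cn\int_{h/2}^1y^{-3d-1-\gamma}\,\mathrm dy\le Ch^2.$$

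By (6), the weight of $|\hat\Delta(\xi)|^2$ in $\|F_1\Delta\|_*^2$ is $2\pi|\xi|^{1-d}\int_{h/2}^1y^{2-d}e^{-2y|\xi|}\mathrm dy$. For $|\xi|\le1/h$, restrict this integral to $[y_0/2,y_0]$, where $y_0=\min\{1,1/|\xi|\}$. The weight is then seen to be at least $c(1+|\xi|)^{-2}$, so Lemma 2 gives

$$W(G,G')\le Ch+C\|F_1G-F_1G'\|_*.$$

Fix a $W$-dense sequence of finitely supported probability measures. Let $\tilde G_n$ be its first member $G'$ for which $\|\Phi_n-F_1G'\|_*$ is within $n^{-1/2}$ of the infimum. The map $G'\mapsto F_1G'$ is continuous for this norm, by dominated convergence. Hence

$$\|F_1\tilde G_n-F_1G\|_*\le2\|\Phi_n-F_1G\|_*+n^{-1/2},$$

and $E\,W(\tilde G_n,G)\le Ch$.

For (ii), use the same estimator with the norm $\|\cdot\|_{(L)}$, for which $E\|\Phi_n-F_1G\|_{(L)}^2\le C/n$. By (6) and Lemma 2, the risk is at most $Ch+Ch^{-(d-1)/2}e^{L/h}n^{-1/2}$. For large $n$, take $h=4L/\log n$. □

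We now let $d=2$. The density $p_\omega$ of $\omega\cdot U$ is proportional to a chord length of $K$, and so it is concave on its support $[t_-,t_+]$. The triangular density on this interval with interior mode $s$ has a slope drop of $2/[(s-t_-)(t_+-s)]$ at $s$. By the Green's function representation of a concave function, $p_\omega$ is therefore a mixture of triangular densities. Its mixing distribution $\nu_\omega$ satisfies

$$\nu_\omega(\mathrm ds)=-\tfrac12(s-t_-)(t_+-s)\,p_\omega''(\mathrm ds)\quad\text{on }(t_-,t_+),\tag{9}$$

and has atoms $(t_+-t_-)p_\omega(t_\pm)/2$ at the end points. Applying Lemma 1 and (8) to the interval $[t_-,t_+]$ yields

$$m(z,\omega)=\frac{S_\omega(z)}{(z-t_-)(z-t_+)},\qquad S_\omega(z)=\int\frac{\nu_\omega(\mathrm ds)}{z-s}.\tag{10}$$

The reciprocal of $S_\omega$ is controlled by the following form of Nevanlinna's representation.

**Lemma 3** (Maassen, 1992, Prop. 2.2). *Let $\nu$ be a probability measure on $\mathbb R$ with mean $\mu$ and finite variance, and let $S(z)=\int(z-s)^{-1}\nu(\mathrm ds)$. There is a positive measure $\sigma$, with total mass equal to the variance of $\nu$, such that $1/S(z)=z-\mu-\int(z-s)^{-1}\sigma(\mathrm ds)$ for $\operatorname{Im}z>0$.*

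**Proposition 2.** *If $d=2$, then $R_n(K)\le Cn^{-1/9}$. If $K$ is also an oval, then $R_n(K)\le Cn^{-1/8}$.*

*Proof.* Since $\operatorname{Im}S_\omega<0$, the function $m$ has no zeros with $y>0$. The $\mathcal L_2(\mathrm dt)$-norm of $(t+iy-s)^{-1}$ is $(\pi/y)^{1/2}$. By (10), Lemma 3, and Minkowski's inequality, $I(y)\le C/y$. Apply Proposition 1 with $\gamma=1$.

Suppose that $K$ is an oval. Use $s=\omega\cdot x$ as the horizontal coordinate, and let $u(s)$ describe the upper boundary. The curvature is bounded below, so

$$-|K|\,p_\omega''\ge-u''\ge c(1+u'^2)^{3/2}.$$

There is an $r>0$ such that each boundary point lies on a disc of radius $r$ contained in $K$. If the outer unit normal at that point has horizontal coordinate $e$, then $t_+-s\ge r(1-e)$ and $s-t_-\ge r(1+e)$. Therefore

$$(s-t_-)(t_+-s)\ge r^2(1-e^2)=r^2/(1+u'^2).$$

By (9), $\nu_\omega$ has density at least $c$ on $(t_-,t_+)$, uniformly in $\omega$.

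Let $y\le1$. If $t\in[t_--y,t_++y]$, then this lower bound gives $|\operatorname{Im}S_\omega(t+iy)|\ge c$. For any other $t\in[-L,L]$, the difference $t-s$ has constant sign and modulus at least $y$ on $[t_-,t_+]$. In that case $|\operatorname{Re}S_\omega(t+iy)|\ge1/(2L+2)$. Thus $I(y)\le C$, and Proposition 1 applies with $\gamma=0$. □

## 4 Exact Minimax Rates

Our lower bounds use a version of Assouad's method (cf. Tsybakov (2009, Sec. 2.7)). Write $\delta(x)=\operatorname{dist}(x,\partial K)$.

**Lemma 4.** *Let $\kappa>0$. Suppose that, for every small $h>0$, there are finitely many smooth functions $b_j$ with disjoint supports in $K$, such that*

$$\int b_j=0,\qquad|b_j|+h|\nabla b_j|\le C,\qquad\sum_j\|b_j\|_2^2\ge c,\qquad\int_K\frac{(Tb_j)^2}{\delta}\le Ch^\kappa.$$

*Then $R_n(K)\ge cn^{-1/\kappa}$ for all large $n$.*

*Proof.* If the ray from $\theta$ through $x$ leaves $K$ at $x^*$, then $\tau(x;\theta)=|x-x^*|/|\theta-x^*|\ge\delta(x)/2$. Thus every pyramidal density is at least $c\delta$ on $K$.

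Take $h=n^{-1/\kappa}$. For signs $\epsilon_j$, let $G_\epsilon$ have density $|K|^{-1}+a\sum_j\epsilon_jb_j$, where $a>0$ is a small constant. Changing one sign changes $TG_\epsilon$ by at most $Ca^2/n$ in $\chi^2$-divergence. For small $a$, the laws of the two samples are then within $1/2$ in total variation. Under uniformly random signs, any estimator of $\epsilon_j$ therefore errs with probability at least $1/4$.

Given $\tilde G_n$, estimate $\epsilon_j$ by the sign of $\int b_j\,\mathrm d\tilde G_n$. An error implies that $|\int b_j\,\mathrm d(\tilde G_n-G_\epsilon)|\ge a\|b_j\|_2^2$. Every sum $\sum_j\pm b_j$ is $(C/h)$-Lipschitz, and so

$$W(\tilde G_n,G_\epsilon)\ge ch\sum_j\Big|\int b_j\,\mathrm d(\tilde G_n-G_\epsilon)\Big|.$$

Taking expectations completes the proof. □

Fix a closed ball $Q$ in the interior of $K$. For small $h$, choose $\asymp h^{-d}$ disjoint closed balls of radius $h$ in $Q$, with centers $\theta_j$.

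We start with an oval $K$. Let $\varrho(\theta,u)$ be the distance from $\theta\in Q$ to $\partial K$ in the direction $u$. This function is smooth, and

$$\tau(x;\theta)=1-\frac{|x-\theta|}{\varrho\big(\theta,(x-\theta)/|x-\theta|\big)}.$$

Hence the $\theta$-derivatives of $\tau$ of order $k\ge1$ are $O(|x-\theta|^{1-k})$. They are smooth in $x$ up to $\partial K$, where they vanish, so they are in fact $O(\delta(x)|x-\theta|^{1-k})$.

Let $\psi\ne0$ be smooth, supported in the unit ball, and orthogonal to the polynomials of degree at most $d$. Put $b_j(\theta)=\psi((\theta-\theta_j)/h)$. Use the bound with $k=1$ when $|x-\theta_j|\le2h$, and Taylor's theorem with $k=d+1$ otherwise. This gives

$$|Tb_j(x)|\le Ch^{d+1}\delta(x)\,(1+|x-\theta_j|/h)^{-d}.$$

Thus Lemma 4 applies to every oval, with $\kappa=3d+2$.

Next, let $K$ be a polytope with vertices $v_1,\dots,v_N$. Triangulating $K$ without new vertices and using (8), we obtain

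$$m(z,\omega)=\frac{A(z,\omega)}{\prod_{i=1}^N(z-\omega\cdot v_i)},$$

where $A$ is a linear combination of products of $N-d-1$ factors of the form $z-\omega\cdot v$. Up to normalization, $A$ is the adjoint polynomial of Warren (1996).

For $v\in\mathbb R^d$, $q\ge2$, and $\phi\in C_c^\infty(\operatorname{int}K)$, define

$$D_{v,q}\phi=\phi-\frac{\operatorname{div}\big((x-v)\phi\big)}{q-1}.$$

This operator preserves integrals and does not enlarge supports. Integration by parts gives

$$F_{q-1}(D_{v,q}\phi)=(z-\omega\cdot v)\,F_q\phi.\tag{11}$$

Given any expression for $A$ as such a linear combination, form the operator $A(D)$ by replacing the factors of each product with the corresponding $D_{v,q}$. The indices are $q=d+3,\dots,N+1$, from left to right.

**Lemma 5.** *If $\phi\in C_c^\infty(\operatorname{int}K)$ and $b=D_{v_1,2}D_{v_2,3}\cdots D_{v_N,N+1}\phi$, then $Tb=A(D)\phi$.*

*Proof.* By Lemma 1 and (11), $F_{d+2}(Tb)=m\,F_1b=A\,F_{N+1}\phi=F_{d+2}(A(D)\phi)$. The transform $F_{d+2}$ is injective. □

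In each of the next three cases, we choose functions $\phi_j$ with zero integrals and with disjoint supports in a fixed compact subset of $\operatorname{int}K$. Their derivatives of order $k$ are $O(h^{N-k})$. The functions $b_j$ given by Lemma 5 then satisfy the first two conditions of Lemma 4, and $\delta\ge c$ on the support of $Tb_j$. It remains to bound $\|b_j\|_2$ from below and $\|Tb_j\|_2$ from above. We use the fact that a non-zero differential operator with constant coefficients is injective on $C_c^\infty$.

*Simplices.* Here $N=d+1$ and $A=1$. With $\psi$ as above, take $\phi_j=h^{d+1}\psi((x-\theta_j)/h)$. Up to a non-zero constant factor,

$$b_j(x)=\Big[\prod_i\big((\theta_j-v_i)\cdot\nabla\big)\psi\Big]\Big(\frac{x-\theta_j}h\Big)+O(h).$$

By compactness of $Q$, we have $\|b_j\|_2^2\ge ch^d$. Since $Tb_j=\phi_j$, Lemma 4 applies with $\kappa=3d+2$.

*Cross-polytopes, $d\ge2$.* Here $N=2d$ and $A=z^{d-1}$, which is a product of factors with $v=0$. Write $x=(x_1,x')$, and let $u_j$ run over a grid of spacing $3h$ in $[1,2]^{d-1}$. Take

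$$\phi_j(x)=h^{2d}\chi(x_1)\,\psi\Big(\frac{x'/x_1-u_j}h\Big).$$

Here $\chi\ne0$ is smooth and supported in $(1/(8d),1/(4d))$. The function $\psi\ne0$ is smooth, has zero integral, and is supported in the unit ball of $\mathbb R^{d-1}$.

For a vertex $v=(v^1,v')$, we have $((x-v)\cdot\nabla)(x'/x_1)=(v^1u_j-v')/x_1+O(h)$ on the support of $\phi_j$. The vectors $v^1u_j-v'$ are bounded away from zero. Up to a non-zero constant factor,

$$b_j(x)=\chi(x_1)\,x_1^{-2d}\Big[\prod_v\big((v^1u_j-v')\cdot\nabla\big)\psi\Big]\Big(\frac{x'/x_1-u_j}h\Big)+O(h).$$

Thus $\|b_j\|_2^2\ge ch^{d-1}$. The vector field $x\cdot\nabla$ annihilates $x'/x_1$, so each $D_{0,q}$ alters only the factor $\chi$. Hence $Tb_j=O(h^{2d})$, on a set of volume $O(h^{d-1})$. Lemma 4 applies with $\kappa=5d-1$.

*Polygons with $N\ge4$.* Write $\omega_\alpha=(\cos\alpha,\sin\alpha)$, and let $\omega_\alpha^\perp$ be its derivative in $\alpha$. Choose $\alpha_0$ such that the vertices have distinct projections on $\omega_{\alpha_0}$. By (9), the marginal $p_{\omega_{\alpha_0}}$ is a polygonal density with exactly $N-2\ge2$ components. Its modes are the projections of the vertices other than the first and the last.

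Between two consecutive modes, $S_{\omega_{\alpha_0}}$ decreases from $+\infty$ to $-\infty$ with negative derivative. By (10) and the implicit function theorem, there is a smooth function $t(\alpha)$ near $\alpha_0$ with $A(t(\alpha),\omega_\alpha)=0$. Put $\ell_\alpha(x)=\omega_\alpha\cdot x-t(\alpha)$. The lines $\{\ell_\alpha=0\}$ meet the interior of $K$ and stay away from its vertices.

Choose an interior point $x_0$ with $\ell_{\alpha_0}(x_0)=0$ and $\omega_{\alpha_0}^\perp\cdot x_0\ne t'(\alpha_0)$. Then $|\partial_\alpha\ell_\alpha(x)|\ge c$ for $x$ in a small disc about $x_0$ and $\alpha$ in a small interval about $\alpha_0$. Shrink the interval so that $|\ell_\alpha(x_0)|$ is at most a quarter of the radius of the disc. We can then choose $\asymp1/h$ angles $\alpha_j$ for which the strips $\{|\ell_{\alpha_j}|\le h\}$ are disjoint within the disc. Take

$$\phi_j(x)=h^N\psi\big(\ell_{\alpha_j}(x)/h\big)\,\chi\big(\omega_{\alpha_j}^\perp\cdot(x-x_0)\big).$$

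Here $\psi\in C_c^\infty(-1,1)$ is non-zero with zero integral. The smooth function $\chi\ne0$ has support so near to zero that $\phi_j$ is supported in the disc.

On this support, $(x-v)\cdot\omega_{\alpha_j}=-\ell_{\alpha_j}(v)+O(h)$. A composition of $k$ operators $D_{v,q}$ therefore maps $\phi_j$ to

$$h^{N-k}\Big[\psi^{(k)}\chi\prod_{(v,q)}\frac{\ell_{\alpha_j}(v)}{q-1}+O(h)\Big].$$

With $k=N$, this gives $\|b_j\|_2^2\ge ch$. With $k=N-3$, the leading terms in $A(D)\phi_j$ add up to a multiple of $A(t(\alpha_j),\omega_{\alpha_j})=0$. Hence $Tb_j=O(h^4)$, on a set of area $O(h)$. Lemma 4 applies with $\kappa=9$.

We can now state the exact rates.

**Theorem 2.** *If $K\subset\mathbb R^d$ is a simplex or an ellipsoid, then $R_n(K)\asymp n^{-1/(3d+2)}$. If $d\ge2$ and $K$ is an affine image of the cross-polytope, then $R_n(K)\asymp n^{-1/(5d-1)}$.*

*Proof.* The lower bounds were obtained above. By (8), Proposition 1 applies to simplices and balls with $\gamma=0$. For the cross-polytope, $I(y)\le C\int|t+iy|^{2-2d}\mathrm dt\le Cy^{3-2d}$, so it applies with $\gamma=2d-3$. □

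**Theorem 3.** *Every planar convex body satisfies $R_n(K)\le Cn^{-1/9}$. If $K$ is a triangle or an oval, then $R_n(K)\asymp n^{-1/8}$. If $K$ is a polygon with at least four vertices, then $R_n(K)\asymp n^{-1/9}$.*

*Proof.* Combine Proposition 2, Theorem 2, and the lower bounds for ovals and polygons. □

*Remark* 2. For $d=1$, Theorem 2 gives the rate $n^{-1/5}$ for polygonal distributions. This is also the rate for Laplace deconvolution (Dedecker et al., 2015). For polygons, the rate is decided by whether a generic marginal is polygonal with one component or with several.

*Remark* 3. After passing to the polar body, the factor $z^{d-1}$ in (8) is the maximal adjoint degree drop of the cube, as studied by Baumbach et al. (2025). Theorem 2 gives the statistical cost of this factor.

## 5 Results in Three or More Dimensions

The slower rates of Section 4 come from real zeros of $m$. In the plane, (10) limits the effect of such zeros. We now show that when $d\ge3$, the function $m$ can vanish to infinite order.

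Suppose that $0\in\operatorname{int}K$, and write $\omega=(\omega_1,\omega')$. We say that $m$ is *flat* if, for every $k$,

$$|m(z,\omega)|\le C_k(|z|+|\omega'|)^k$$

whenever $\operatorname{Im}z>0$ and $|z|+|\omega'|$ is sufficiently small. The next lemma uses a wave packet concentrated where $m$ vanishes. This is the usual quasimode device of semiclassical analysis (cf. Zworski (2012)).

**Lemma 6.** *If $m$ is flat, then $n^aR_n(K)\to\infty$ for every $a>0$.*

*Proof.* Let $\chi\ne0$ be even, smooth, and compactly supported, with $|\chi|\le1/|K|$. For small $\epsilon>0$, put

$$b(x)=\chi(x/\epsilon)\sin(x_1/\epsilon^2).$$

Call a quantity *negligible* if it is $O(\epsilon^j)$ for every $j$. We claim that $\|Tb\|_2$ is negligible.

Fix $k\ge1$, and let $z=t+iy$ with $y=\epsilon^k$. The trivial bounds $|m|\le y^{-d-1}$ and $|F_1b|\le C/y$ lose only fixed powers of $\epsilon$. Consider three regions.

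1. Suppose that $|z|\ge\epsilon^{1/2}$. The $j$th derivative of $\chi(x/\epsilon)/(z-\omega\cdot x)$ in $x_1$ is $O(\epsilon^{-j}/|z|)$. Integrating by parts $j$ times gives $|F_1b|\le C_j\epsilon^j/|z|$.
2. Suppose that $|z|<\epsilon^{1/2}\le|\omega'|$. There is a unit vector orthogonal to $\omega$ whose first coordinate is $|\omega'|$. The function $z-\omega\cdot x$ is constant in this direction. Integrating by parts $j$ times along it gives $|F_1b|\le C_j\epsilon^{j/2}/y$.
3. Suppose that $|z|,|\omega'|<\epsilon^{1/2}$. Then $m$ is uniformly negligible, by flatness.

It follows that $\|m\,F_1b\|_{(y)}$ is negligible. By Lemma 1 and (6), so is the integral of $|\widehat{Tb}|^2$ over $y\le|\xi|\le1/y$. The integral over $|\xi|<y$ is $O(y^d)$. The pyramids with $\theta$ near $0$ are uniformly Lipschitz on $\mathbb R^d$, so $\|\nabla Tb\|_2\le C$. The integral over $|\xi|>1/y$ is therefore $O(y^2)$. Thus $\|Tb\|_2=O(\epsilon^k)$, which proves the claim.

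Let $G_\pm$ have the densities $|K|^{-1}\pm b$ on $K$. Since $b$ is $C\epsilon^{-2}$-Lipschitz,

$$W(G_+,G_-)\ge c\epsilon^2\|b\|_2^2\ge c\epsilon^{d+2}.$$

Take $\epsilon^{d+2}=n^{-a/2}$. The total variation distance between the laws of the two samples is at most $n\|Tb\|_1$, which tends to zero. Le Cam's two-point bound gives $R_n(K)\ge cn^{-a/2}$ for all large $n$. □

We next express flatness through the sections of $K$. From now on, write $x=(t,w)\in\mathbb R\times\mathbb R^{d-1}$. For each multi-index $\alpha$, put

$$M_\alpha(t)=\int_{\{w:(t,w)\in K\}}w^\alpha\,\mathrm dw.$$

For a real, bounded, compactly supported function $M$ that is smooth near $0$, define

$$P_q(M)=\lim_{y\downarrow0}\int M(t)(t-iy)^{-q}\,\mathrm dt.$$

This is the action of the distribution $(t-i0)^{-q}$. It equals $\int M(t)t^{-q}\mathrm dt$ if $M$ vanishes near $0$, and it satisfies

$$\operatorname{Im}P_q(M)=\frac{\pi M^{(q-1)}(0)}{(q-1)!},\qquad P_q\big(M(\cdot/h)\big)=h^{1-q}P_q(M)\quad(h>0).\tag{12}$$

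**Lemma 7.** *Let $K$ be an oval with $0\in\operatorname{int}K$. Then $m$ is flat provided that*

$$P_q(M_\alpha)=0\quad\text{for all }\alpha\text{ and all }q\ge d+1+|\alpha|.\tag{13}$$

*Proof.* For $\eta\in\mathbb R^{d-1}$, put

$$\mu(z,\eta)=\int_K\frac{\mathrm dt\,\mathrm dw}{(t+\eta\cdot w-z)^{d+1}}=\int\frac{V(s,\eta)}{(s-z)^{d+1}}\,\mathrm ds,$$

where $V(s,\eta)$ is the volume of $\{w:(s-\eta\cdot w,w)\in K\}$. The hyperplane $\{t=0\}$ meets $\partial K$ transversally, so $V$ is smooth near $(0,0)$.

Split the integral with a smooth cutoff in $s=t+\eta\cdot w$ that equals one near $0$ and has small support. The part away from $s=0$ is smooth near $(z,\eta)=(0,0)$, by the first expression for $\mu$. The other part is the transform (5) of a $C_c^\infty$ function of $s$ that depends smoothly on $\eta$. By the Fourier expression in (5), all of its derivatives are bounded for $\operatorname{Im}z>0$. Hence every derivative of $\mu$ extends continuously to $\operatorname{Im}z\ge0$ near $(0,0)$.

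The function $\mu$ is holomorphic in $z$, and $\partial_z^j\partial_\eta^\alpha\mu(iy,0)$ is a constant multiple of $\int M_\alpha(t)(t-iy)^{-(d+1+j+|\alpha|)}\mathrm dt$. By (13), every derivative of $\mu$ vanishes at $(0,0)$. Taylor's theorem gives $|\mu(z,\eta)|\le C_k(|z|+|\eta|)^k$.

Finally, $|m(z,\omega)|=|K|^{-1}\omega_1^{-d-1}|\mu(z/\omega_1,\omega'/\omega_1)|$ when $\omega_1>0$. The case $\omega_1<0$ follows from $|m(z,\omega)|=|m(-\bar z,-\omega)|$. □

It remains to solve the infinite system (13) without losing convexity. Let $K$ be an oval with $0\in\operatorname{int}K$. For some $t_0>0$, its sections with $|t|\le2t_0$ have a smooth positive radial function $\rho(t,u)$, $u\in\mathbb S^{d-2}$. For these sections,

$$M_\alpha(t)=\frac1{|\alpha|+d-1}\int_{\mathbb S^{d-2}}u^\alpha\rho(t,u)^{|\alpha|+d-1}\,\mathrm du.\tag{14}$$

We modify $K$ by adding to $\rho$ a smooth function supported in $|t|\le t_0$. If this function is small in $C^2$, then the modified body is again an oval.

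**Lemma 8.** *If $d\ge3$, then there is such a modification, arbitrarily small in $C^{d-1}$, for which (13) holds.*

*Proof.* *Step 1: making the central section non-algebraic.* We first arrange that

$$\text{the functions }u\mapsto u^\alpha\rho(0,u)^{|\alpha|}\text{ are linearly independent.}\tag{15}$$

For fixed $k$, independence of the functions with $|\alpha|\le k$ is an open condition on $\rho(0,\cdot)\in C^\infty(\mathbb S^{d-2})$. We show that it is also dense.

Choose as many distinct points $u_i$ as there are monomials of degree at most $k$, which is possible since $d\ge3$. The determinant $\det(w_i^\alpha)$ is a non-zero polynomial in the points $w_i\in\mathbb R^{d-1}$. It is therefore non-zero at some points $w_i$ arbitrarily close to $\rho(0,u_i)u_i$. Fix bump functions with disjoint supports that equal one near the $u_i$. Adding small multiples of them to $\rho(0,\cdot)$ makes the boundary of the section pass through the $w_i$, and this gives independence.

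By Baire's theorem, an arbitrarily $C^\infty$-small change of $\rho(0,\cdot)$ achieves (15). Extend this change to other $t$ by a fixed cutoff.

*Step 2: removing one order at a time.* Let

$$J_k=\{(q,\alpha):d+1+|\alpha|\le q\le d+1+k\},\qquad J_{-1}=\emptyset.$$

Suppose that $k\ge0$, that (15) holds, and that $P_q(M_\alpha)=0$ on $J_{k-1}$. We construct a modification $\phi_k$, with $\phi_k(0,\cdot)=0$ and arbitrarily small in $C^{d+k-1}$, after which $P_q(M_\alpha)=0$ on $J_k$.

By (15), there are real smooth functions $\psi_\beta$, $|\beta|\le k$, such that

$$\int u^\alpha\rho(0,u)^{|\alpha|+d-2}\psi_\beta(u)\,\mathrm du=\mathbf 1\{\alpha=\beta\},\qquad|\alpha|\le k.$$

Next, the real-linear map

$$\chi\mapsto\big(\chi(0),P_{d+1}(\chi),\dots,P_{d+1+k}(\chi)\big)$$

sends the real functions in $C_c^\infty(-1,1)$ onto $\mathbb R\times\mathbb C^{k+1}$. Indeed, consider a linear relation among the real coordinates of this map. Testing it on functions supported in $(0,1)$ eliminates the terms $\operatorname{Re}P_q$, because the powers $t^{-q}$ are independent. By (12), the remaining terms are derivatives at $0$ of distinct orders, which are also independent.

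For $\zeta\in\mathbb C^{J_k}$, we can thus choose functions $\chi_{\beta,\zeta}\in C_c^\infty(-1,1)$, real-linear in $\zeta$, such that $\chi_{\beta,\zeta}(0)=0$ and $P_q(\chi_{\beta,\zeta})=\zeta_{q,\beta}$ for $(q,\beta)\in J_k$. For $0<h\le t_0$, put

$$\Psi_\zeta(s,u)=\sum_{|\beta|\le k}\chi_{\beta,\zeta}(s)\psi_\beta(u),\qquad\phi_k(t,u)=\Psi_\zeta(t/h,u).$$

By (14), adding $\phi_k$ to $\rho$ changes $M_\alpha(hs)$ by

$$H_\alpha(s;h,\zeta)=\int u^\alpha\,\frac{[\rho(hs,u)+\Psi_\zeta(s,u)]^{|\alpha|+d-1}-\rho(hs,u)^{|\alpha|+d-1}}{|\alpha|+d-1}\,\mathrm du.$$

This function is smooth in $(s,h,\zeta)$, including across $h=0$, and it is supported in a fixed compact set of values of $s$. Hence

$$\Lambda(h,\zeta)=\big(P_q(H_\alpha(\cdot\,;h,\zeta))\big)_{(q,\alpha)\in J_k}$$

is smooth near $(0,0)$. We have $\Lambda(h,0)=0$. By the choice of $\psi_\beta$ and $\chi_{\beta,\zeta}$, the real derivative $\partial_\zeta\Lambda(0,0)$ is the identity.

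By (12), the equations that we must solve are

$$\Lambda_{q,\alpha}(h,\zeta)=-h^{q-1}P_q(M_\alpha),\qquad(q,\alpha)\in J_k,$$

where $M_\alpha$ refers to the body before $\phi_k$ is added. By hypothesis, the right-hand side vanishes unless $q=d+1+k$, so it is $O(h^{d+k})$. For small $h$, the inverse function theorem with parameter $h$ gives a solution $\zeta=O(h^{d+k})$. Each $t$-derivative of $\phi_k$ costs a factor of $1/h$. Thus $\|\phi_k\|_{C^{d+k-1}}=O(h)$, as required.

*Step 3: passing to the limit.* Since $\phi_k(0,\cdot)=0$, property (15) persists, and Step 2 can be applied for $k=0,1,\dots$ in turn. Given a small $\epsilon>0$, choose $\|\phi_k\|_{C^{d+k-1}}\le2^{-k}\epsilon$. The sum $\sum_k\phi_k$ converges in $C^\infty$ and has $C^{d-1}$-norm at most $2\epsilon$. As $d-1\ge2$, the limiting body is an oval.

The changes in each $M_\alpha$ are supported in $[-t_0,t_0]$ and converge in $C^\infty$. Hence each equation in (13) passes to the limit. □

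Ovals are dense among convex bodies in the Hausdorff metric (cf. Schneider (2014, Sec. 3.4)). Lemmas 6–8 and Proposition 1(ii) therefore prove our final result.

**Theorem 4.** *Let $d\ge3$. Every convex body in $\mathbb R^d$ is a Hausdorff limit of ovals $K$ for which*

$$\lim_{n\to\infty}n^aR_n(K)=\infty\quad\text{for every }a>0.$$

*If the given body is an oval, then the boundaries can be taken to converge in $C^{d-1}$. Over each such $K$, the mixing distribution remains uniformly consistently estimable, with $R_n(K)\le C/\log n$.*

*Remark* 4. In $\mathbb R^3$, the rate is $n^{-1/11}$ for the ball and the tetrahedron, and $n^{-1/14}$ for the regular octahedron. It is slower than every power of $n$ for certain ovals that are arbitrarily $C^2$-close to the ball. By Theorem 1, the mixing operators of all of these models have the same non-zero eigenvalues, with the same multiplicities.

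*Remark* 5. The lower bounds apply to every estimator, including the analogues of the ML and penalized ML estimators of Nguyen & McLachlan (2017). The upper bounds are attained by minimum distance estimators, and we have not shown that ML attains them. We have also not determined the exact order of $R_n(K)$ for the bodies of Theorem 4, or for planar bodies that are neither polygons nor ovals.
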